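# Learning Relative Similarity from Data Streams: A Square-Root Law for Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active similarity learning observes triplets, each made of an anchor and two candidates, and pays to learn which candidate is more similar to the anchor. This is a linear classification problem, and for general linear classifiers active learning saves no labels in the worst case. We ask whether the same is true when the two candidates are independent draws from one arbitrary, unknown distribution. It is not. Suppose that there are $n$ anchors, that an instance has $d$ features taking about $k$ bits in total, and that the labels come from a bilinear similarity. We analyze two algorithms that recover every label in a stream of $T$ triplets: (i) CIAS queries only the current triplet and uses $O(k\sqrt{nT\log k})$ labels; (ii) SIAS may also compare stored candidates and uses $O(\sqrt{knT})$ labels. We prove that the first bound is optimal up to the factor $\sqrt{\log k}$ and the second up to a constant. We also determine, up to constants, the minimax label complexity and the worst-case disagreement coefficient.

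**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning

**Keywords:** Similarity Learning, Active Learning, Label Complexity

## 1. INTRODUCTION

A retrieval system needs a function that scores how similar a database item is to a query. Relative similarity learning fits a bilinear score $\mathbf x^\top\mathbf M\mathbf x'$ to judgments of the form "$\mathbf x$ is closer to $\mathbf x^1$ than to $\mathbf x^2$" [4, 7]. Since these judgments are expensive, Hao, Zhao, Hoi and Miao [14] proposed the algorithms PAAS and CWAS, which request a label with probability $\delta/(\delta+|p_t|)$, where $p_t$ is the current margin. They proved mistake bounds and observed savings in experiments. Their analysis does not say how many labels can be saved.

General theory suggests a pessimistic answer. Triplet labels are given by a halfspace, and on some distributions active learning of halfspaces is no cheaper than passive learning [8, 13]. However, a triplet stream need not be an arbitrary classification stream. A simple way to produce one is to pick an anchor and then draw two candidates from a database. The database is arbitrary, but the two draws are independent.

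In this paper we show that, for features of bounded precision, this independence reduces the number of labels from order $T$ to order $\sqrt T$ for each anchor. No margin or smoothness is assumed. Nothing is lost in accuracy, because the unqueried labels are deduced exactly. Our lower bounds determine the dependence on the number of anchors, the dimension and the precision. They also show that the freedom to compare stored candidates is worth a further factor of about $\sqrt k$.

Section 2 discusses earlier work. Section 3 gives the algorithms and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The paper is theoretical, and the proofs are in the appendix.

## 2. RELATED WORK

Our results connect similarity learning with the theory of active learning.

In similarity learning, OASIS [4] and AROMA [7] are first- and second-order online learners that use every label. PAAS and CWAS [14] combine such updates with the sampling rule of [3], and Tamuz et al. [20] select triplets by information gain. With a single anchor, the problem is that of learning a linear ranking. Jamieson and Nowak [16] showed that ranking $N$ embedded items exactly can take $N-1$ comparisons, and turned to the average case; see [2] for a refutation of their average-case bound. Ailon, Begleiter and Ezra [1] obtained noise-tolerant bounds that are nearly linear in $N$. Ge, Juba and Vorobeychik [11] allow synthesized queries. Our bounds do not depend on the number of candidates, and we never synthesize an item.

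In active learning, the rule of querying only undetermined labels is due to Cohn, Atlas and Ladner [6]. It is usually analyzed through the disagreement coefficient [12]. The closest work to ours is that of Kane, Lovett, Moran and Zhang [17], continued in [15]. They classify points of bounded precision with logarithmically many label and comparison queries. We take two ideas from them: consecutive differences of sorted lattice points force inferences, and hard instances can change one point without disturbing the order of the others. Running their algorithm around random pivots would give our Theorem 2 up to logarithmic factors.

Their learner chooses which points to compare, and its comparisons share endpoints. In the protocol of [14] the stream chooses the pairs, and no candidate need ever appear twice, so transitivity gives nothing. To our knowledge, the distribution-free bound for this protocol, the bound on the disagreement coefficient and the matching lower bounds are new. The analysis also borrows outlier removal from [9], a determinant argument like those in [9, 22], and the method used to embed subspaces of $L_1$ [5, 19].

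## 3. ACTIVE SIMILARITY LEARNING WITH INDEPENDENT CANDIDATES

### 3.1 Problem Formulation

Instances lie in $\mathcal X=\{-B,\dots,B\}^d$, where $B\ge d\ge2$. There are at most $n$ anchors, and each anchor $a$ has an unknown distribution $\mu_a$ on $\mathcal X$. We write
$$k=d\log_2B,\qquad K=\lceil 11k\rceil,\qquad D=d\min(n,d).$$

The anchors $\mathbf x_1,\dots,\mathbf x_T$ form an arbitrary sequence, in which $a$ occurs $T_a$ times. Given this sequence, all candidates are independent, with $\mathbf x_t^1,\mathbf x_t^2\sim\mu_{\mathbf x_t}$. The label is
$$y_t=\operatorname{sign}\big(\mathbf x_t^\top\mathbf M^*(\mathbf x_t^1-\mathbf x_t^2)\big).$$
The unknown matrix $\mathbf M^*$ is *admissible*: for each anchor, it gives different scores to different points in the support of $\mu_a$. A triplet with $\mathbf x_t^1=\mathbf x_t^2$ has label $0$ and needs no query.

We consider two kinds of learners.

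- A **selective** learner may query only the current triplet, as in [14].
- A **recombining** learner may query an anchor with any two candidates already seen with it.

A learner is **lossless** if, on every problem instance, it outputs the correct $y_t$ by the end of round $t$ with probability one.

Whenever we speak of error, the anchors are i.i.d. with probabilities $\nu_a$. The error of a predictor is the probability that it mislabels a fresh triplet. Let $\mathrm{DIS}(\epsilon)$ be the set of triplets mislabeled by some admissible matrix of error at most $\epsilon$. The disagreement coefficient is $\theta(\epsilon)=\sup_{\epsilon'\ge\epsilon}\Pr[\mathrm{DIS}(\epsilon')]/\epsilon'$. All implied constants below are absolute.

### 3.2 CIAS: Cone-Inference Active Similarity learning

CIAS applies the rule of [6] to each anchor separately. It keeps a set $V_a$ of differences known to have positive score for anchor $a$. Every nonzero vector in the cone generated by $V_a$ also has positive score, so CIAS is lossless. Membership in the cone is a linear program.

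> **Algorithm 1** CIAS
>
> **Input:** a supervised online learner, such as OASIS or AROMA.
>
> **Initialize:** $V_a=\emptyset$ for every anchor $a$.
>
> **For** $t=1,\dots,T$:
> 1. Receive the triplet and predict with the supervised learner. Put $a=\mathbf x_t$ and $\mathbf v=\mathbf x_t^1-\mathbf x_t^2$. If $\mathbf v=0$, set $y_t=0$ and end the round.
> 2. If $y\mathbf v\in\mathrm{cone}(V_a)$ for some $y\in\{-1,+1\}$, set $y_t=y$.
> 3. Otherwise query $y_t$ and add $y_t\mathbf v$ to $V_a$.
> 4. Update the supervised learner with $y_t$.

### 3.3 SIAS: Sort-and-Infer Active Similarity learning

A recombining learner can enlarge the cone more cheaply by sorting. We use Fredman's theorem [10]: an unknown ordering of $N$ items, taken from a known set $\Gamma$ of orderings, can be found with at most $2N+\log_2|\Gamma|$ comparisons.

> **Algorithm 2** SIAS
>
> Run CIAS. In addition, for each anchor $a$ and each $i\ge0$, after the $4^iK$-th triplet with anchor $a$:
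> 1. Take the candidates $\mathbf x^1$ of the first $2^iK$ triplets with anchor $a$.
> 2. Sort them by Fredman's method, where $\Gamma$ consists of the orderings induced by linear functions.
> 3. Add their nonzero consecutive differences to $V_a$.

Using merge sort in step 2 gives polynomial running time, at the cost of a logarithmic factor in labels.

### 3.4 Theoretical Analysis

Let $Q$ denote the expected number of queries.

**THEOREM 1.** *CIAS is lossless, and*
$$Q=O\Big(\sum_a\min\big\{T_a,\;k\sqrt{T_a\log k}\big\}\Big)=O\big(k\sqrt{nT\log k}\big).$$

**Remark.** The supervised learner makes exactly the predictions it would make with all labels, so any mistake bound it has is preserved. By contrast, PAAS with a fixed $\delta$ queries a constant fraction of such a stream. To see this, scale $\mathbf M^*$ to have zero hinge loss on the triplets with distinct candidates. No update increases $\|\mathbf M_t-\mathbf M^*\|_F$, so $|p_t|$ stays bounded.

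**THEOREM 2.** *SIAS is lossless, and*
$$Q\le\sum_a\min\big\{9T_a,\;40\sqrt{KT_a}\big\}=O\big(\min\{T,\sqrt{knT}\}\big).$$

**COROLLARY 1.** *Expected error $\epsilon\in(0,1)$ can be reached with*
$$Q=O\big(\min\{D/\epsilon,\;\sqrt{knD/\epsilon}\}\big).$$
*A recombining learner does this with $\lceil D/\epsilon\rceil$ triplets, and a selective learner does it if the stream length is unrestricted. With only $\lceil D/\epsilon\rceil$ triplets, a selective learner achieves $Q=O(k\sqrt{nD\log k/\epsilon})$.*

**THEOREM 3.** *On every instance, $\Pr[\mathrm{DIS}(\epsilon)]\le16K\sqrt{n\epsilon}$. Hence $\theta(\epsilon)=O(\min\{1/\epsilon,\;k\sqrt{n/\epsilon}\})$.*

**Remark.** Theorem 3 carries the saving over to noisy labels. If labels are flipped with probability at most a fixed constant below $1/2$, disagreement-based learners reach excess error $\epsilon$ with $\tilde O(D\,\theta(\epsilon))$ labels [12, Chapter 5]. This is $\tilde O(Dk\sqrt{n/\epsilon})$. Combining Theorem 3 with a VC bound would give Theorem 1 only with an extra factor of about $\sqrt d$, so Theorem 1 needs a separate argument.

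## 4. LOWER BOUNDS

**THEOREM 4.** *Let $d\ge4$, $\epsilon\le2^{-11}$ and $B\ge\epsilon^{-5}$.*

*(a) Every selective or recombining learner that guarantees expected error at most $\epsilon$ has $Q=\Omega(\min\{D/\epsilon,\sqrt{knD/\epsilon}\})$ on some instance, however long the stream is.*

*(b) Some instance has $\Pr[\mathrm{DIS}(\epsilon)]=\Omega(\min\{1,k\sqrt{n\epsilon}\})$.*

**THEOREM 5.** *Let $d\ge4$, $T\ge2^{10}$ and $B\ge(2T)^5$. In the worst case over instances with i.i.d. anchors,*

*(a) every lossless recombining learner has $Q=\Omega(\min\{T,\sqrt{knT}\})$;*

*(b) every lossless selective learner has $Q=\Omega(\min\{T,k\sqrt{nT}\})$.*

**Table 1: Worst-case rates under the hypotheses of Theorems 4 and 5**

| Quantity | Rate | Gap between bounds |
|---|---|---|
| Labels, lossless selective | $\min\{T,\ k\sqrt{nT}\}$ | $O(\sqrt{\log k})$ |
| Labels, lossless recombining | $\min\{T,\ \sqrt{knT}\}$ | constant |
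| Labels for error $\epsilon$ | $\min\{D/\epsilon,\ \sqrt{knD/\epsilon}\}$ | constant |
| Disagreement coefficient | $\min\{1/\epsilon,\ k\sqrt{n/\epsilon}\}$ | constant |

**Remark.** The table shows that the saving disappears if the precision or the number of anchors is unbounded. For a selective learner it also disappears if the pair of candidates may have an arbitrary distribution. Take one anchor, $\mathbf x^2=0$, and $\mathbf x^1=(1,s,s^2)$ with $s$ uniform on $[T]$, and let all labels be positive. The label of any single $s$ can be flipped alone, so $\Omega(T)$ queries are needed, as in [8].

Requiring a positive definite matrix changes none of the rates when $d\ge8$. One builds the hard instance in dimension $\lfloor d/2\rfloor$, places anchors and candidates in disjoint coordinates, and uses $\left(\begin{smallmatrix}c\mathbf I&\mathbf M\\ \mathbf M^\top&c\mathbf I\end{smallmatrix}\right)$ with $c$ large.

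## 5. CONCLUSIONS

When candidates are drawn independently, the number of labels needed for relative similarity learning grows as the square root of the stream length, for every database of bounded precision. We determined the dependence on all parameters up to constants, apart from a factor $\sqrt{\log k}$ for lossless selective learners.

Three questions remain. The first is whether that factor can be removed. The second is how long a stream a selective learner needs to attain the minimax bound of Corollary 1. The third is the optimal dependence on $d$ under label noise.

## Appendix

### A Bound on Dominating Sequences

Call $\mathbf u_1,\dots,\mathbf u_h\in\{-2B,\dots,2B\}^d$ *dominating* if for each $i$ there is a vector $\mathbf w_i$ with
$$(\mathbf w_i\cdot\mathbf u_i)^2>\sum_{l<i}(\mathbf w_i\cdot\mathbf u_l)^2.$$

**LEMMA 1.** *A dominating sequence has fewer than $K$ terms.*

PROOF. Suppose that one has exactly $K$ terms. Call $\mathbf u_i$ *new* if it is outside the span of its predecessors. Extend the new vectors by coordinate vectors to a basis of $\mathbb R^d$, and let $\mathbf H=\sum\mathbf b\mathbf b^\top$, summed over this basis. This is a positive definite integer matrix, so $\det\mathbf H\ge1$.

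Now add $\mathbf u_i\mathbf u_i^\top$ to $\mathbf H$ for each remaining $i$, in order. At such a step, let $\mathbf w$ agree with $\mathbf w_i$ on the new vectors before $i$ and vanish on the other basis vectors. Then
$$\mathbf w^\top\mathbf H\mathbf w=\sum_{l<i}(\mathbf w_i\cdot\mathbf u_l)^2<(\mathbf w\cdot\mathbf u_i)^2.$$
By Cauchy–Schwarz, $\mathbf u_i^\top\mathbf H^{-1}\mathbf u_i>1$, so the determinant at least doubles.

There are at least $K-d$ steps, and the final trace is at most $d(1+4B^2K)$. Hence $2^{K-d}\le(1+4B^2K)^d$. Since $K\le12B^2$, this gives $2^K\le(98B^4)^d<B^{11d}\le2^K$, a contradiction. □

### Theoretical Analysis on CIAS

Fix an anchor. We will show that, after $j$ triplets with this anchor, the next one is queried with probability $O(k\sqrt{\log k/j})$. The idea is to replace a sorted list of candidates by a sorted list of *sets* of candidates, which the stream can join without repeating any candidate.

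The query probability is continuous in the masses of $\mu_a$. We may therefore assume that a candidate is $\mathbf z_s$ with $s$ uniform on $[P]$, where $P$ is an arbitrarily large power of two and the true scores of $\mathbf z_1,\dots,\mathbf z_P$ are nondecreasing. A random pair with indices $s'\le s$ has *oriented difference* $\mathbf z_s-\mathbf z_{s'}$. The cone kept by CIAS equals the cone of all past oriented differences. Put
$$\tau=1/128,\qquad J=32K/\tau,\qquad r=\lceil1024\ln(4J)\rceil.$$

Let $q\ge4$ be a power of two, and let $\rho=q/P$. A *$q$-chain* is a nonempty sequence of blocks $A_0,\dots,A_L\subseteq[P]$, each of size between $q/2$ and $q$, such that every index in $A_{l-1}$ is smaller than every index in $A_l$. Let $\bar{\mathbf z}_l$ be the mean of $\mathbf z_s$ over $A_l$. Let $\zeta_l=\mathbf z_s-\bar{\mathbf z}_l$ for $s$ uniform in $A_l$, and let $\Sigma=\sum_l\mathbb E\,\zeta_l\zeta_l^\top$. The chain is *flat* if
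$$(\mathbf w\cdot(\mathbf z_s-\mathbf z_{s'}))^2\le\tau\,\mathbf w^\top\Sigma\mathbf w\tag{1}$$
for all $\mathbf w$ and all $s,s'$ in a common block. Concatenating two flat chains gives a flat chain, since $\Sigma$ only grows.

**LEMMA 2.** *Every set of $Jq$ indices contains a flat $q$-chain with at most $J$ blocks.*

PROOF. Split the set into $J$ consecutive blocks of size $q$. While the current chain violates (1) for some $\mathbf w,s,s'$, record $\mathbf u=\mathbf z_s-\mathbf z_{s'}$ together with $\mathbf w$, and delete $s$ and $s'$. Discard a block when its size reaches $q/2$. It suffices to show that some block survives.

If none does, then $Jq/4$ vectors are recorded. Consider the moment at which $(\mathbf u,\mathbf w)$ is recorded. The later vectors come from disjoint pairs inside the current blocks, so
$$\sum_{\mathbf u'\text{ later}}(\mathbf w\cdot\mathbf u')^2\le2\sum_l\sum_{s\in A_l}(\mathbf w\cdot(\mathbf z_s-\bar{\mathbf z}_l))^2\le2q\,\mathbf w^\top\Sigma\mathbf w<\frac{2q}{\tau}(\mathbf w\cdot\mathbf u)^2.$$
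Select each recorded vector independently with probability $\tau/(4q)$. Keep a selected $\mathbf u$ if the sum on the left, restricted to selected vectors, is less than $(\mathbf w\cdot\mathbf u)^2$. By Markov's inequality, a selected vector is kept with probability at least $1/2$. So in some outcome at least $J\tau/32=K$ vectors are kept. In reverse order they form a dominating sequence, contradicting Lemma 1. □

Call $s'<s$ *$q$-linked* if some flat $q$-chain with $1\le L<2J$ has $s'\in A_0$ and $s\in A_L$.

**LEMMA 3.** *The probability that a random pair has distinct indices that are not $q$-linked is at most $8J\rho$.*

PROOF. Fix $c\in[P]$. Call $s>c$ *bad for $c$* if it is not in the last block of any flat $q$-chain that lies above $c$ and has at most $J$ blocks. Fewer than $Jq$ such indices exist, since otherwise Lemma 2 would give such a chain consisting of bad indices. Define bad indices $s'\le c$ symmetrically, using first blocks and chains in $[c]$. The same bound holds for them.

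Given $s'<s$, take $c=\lfloor(s+s')/2\rfloor$. If neither index is bad for $c$, concatenating the two chains links the pair. The value $c$ and one index leave at most two choices for the other index. Hence at most $4JqP$ pairs are unlinked, and each has probability $2/P^2$. □

**LEMMA 4.** *If $s'<s$ are $q$-linked, then with probability at least $1/2$, the vector $\mathbf z_s-\mathbf z_{s'}$ lies in the cone of the oriented differences of $8r/\rho^2$ random pairs.*

PROOF. Take a linking chain, and define the seminorm $\|\mathbf w\|_*=\sum_l\mathbb E|\mathbf w\cdot\zeta_l|$. Let $\zeta$ be any value of any $\zeta_l$. Averaging (1) gives $|\mathbf w\cdot\zeta|\le\sqrt{\tau\mathbf w^\top\Sigma\mathbf w}$, and therefore $\mathbf w^\top\Sigma\mathbf w\le\sqrt{\tau\mathbf w^\top\Sigma\mathbf w}\,\|\mathbf w\|_*$. Writing $\Sigma^+$ for the pseudoinverse, we obtain
$$|\mathbf w\cdot\zeta|\le\tau\|\mathbf w\|_*,\qquad\zeta^\top\Sigma^+\zeta\le\tau.\tag{2}$$

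*Step 1: the constraints supplied by the stream.* In an infinite sequence of random pairs, take for each $l\in[L]$ the first $2r$ pairs that join $A_{l-1}$ to $A_l$. These are independent and uniform on $A_{l-1}\times A_l$. A random pair joins two given blocks with probability at least $\rho^2/2$. By Chernoff's bound, all the chosen pairs occur among the first $8r/\rho^2$, except with probability $Le^{-r/2}\le1/4$.

For a chosen pair $(p,p')\in A_{l-1}\times A_l$, put
$$\xi=(\mathbf z_p-\bar{\mathbf z}_{l-1})-(\mathbf z_{p'}-\bar{\mathbf z}_l).$$
Name these $2r$ vectors $\xi_{li},\xi'_{li}$ for $i\in[r]$. The constraint $\mathbf w\cdot(\mathbf z_{p'}-\mathbf z_p)\ge0$ says that $\mathbf w\cdot(\bar{\mathbf z}_l-\bar{\mathbf z}_{l-1})\ge\mathbf w\cdot\xi$. So every $\mathbf w$ that satisfies all these constraints has
$$\mathbf w\cdot(\bar{\mathbf z}_L-\bar{\mathbf z}_0)\ge F(\mathbf w):=\frac1r\sum_{l,i}\max(\mathbf w\cdot\xi_{li},\,\mathbf w\cdot\xi'_{li}).\tag{3}$$
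With $\eta_{li}=\xi_{li}-\xi'_{li}$, we can write
$$F(\mathbf w)=\frac1{2r}\sum_{l,i}\mathbf w\cdot(\xi_{li}+\xi'_{li})+\frac1{2r}\sum_{l,i}|\mathbf w\cdot\eta_{li}|.\tag{4}$$
Each $\eta_{li}$ is a sum of four independent centered vectors. By Jensen's inequality, $\mathbb E|\mathbf w\cdot\eta_{li}|$ is at least each of $\mathbb E|\mathbf w\cdot\zeta_{l-1}|$ and $\mathbb E|\mathbf w\cdot\zeta_l|$. Hence $\mathbb EF(\mathbf w)\ge\|\mathbf w\|_*/4$ for each fixed $\mathbf w$.

*Step 2: the linear process.* Let $\mathbf g=\frac1r\sum_{l,i}\xi_{li}$ and $\mathcal R=\mathbb E\sup_{\|\mathbf w\|_*\le1}\mathbf w\cdot\mathbf g$. We claim that $\mathcal R\le2\tau$.

Put $Y(\zeta)=\zeta^\top\Sigma^+\mathbf g$. The vector $\mathbf g$ lies in the range of $\Sigma$. So for $\|\mathbf w\|_*\le1$, using (2),
$$\mathbf w\cdot\mathbf g=\sum_l\mathbb E_{\zeta_l}\big[(\mathbf w\cdot\zeta_l)Y(\zeta_l)\big]\le\tau+\tau\sum_l\mathbb E_{\zeta_l}\big[|Y(\zeta_l)|-\tau\big]_+.$$
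For fixed $\zeta$, (2) shows that $Y(\zeta)$ is a sum of independent centered terms of absolute value at most $\tau/r$. Its variance is at most $2\tau/r$, because $\mathrm{Cov}(\mathbf g)\preceq2\Sigma/r$. Take $\lambda=r/4$ and use $e^x\le1+x+x^2$ for $|x|\le1$. Then
$$\mathbb E\big[|Y(\zeta)|-\tau\big]_+\le\mathbb E\,e^{\lambda(|Y(\zeta)|-\tau)}\le2e^{2\lambda^2\tau/r-\lambda\tau}=2e^{-r\tau/8}\le\frac1{2J}.$$
There are at most $2J$ blocks, so the claim follows.

*Step 3: uniformity in $\mathbf w$.* We use two standard inequalities [18], in which the $\sigma_i$ are independent random signs. For independent random functions $f_i$, symmetrization gives $\mathbb E\sup\sum(\mathbb Ef_i-f_i)\le2\,\mathbb E\sup\sum\sigma_if_i$. Contraction gives $\mathbb E\sup\sum\sigma_i|f_i|\le\mathbb E\sup\sum\sigma_if_i$.

Let $Z=\sup_{\|\mathbf w\|_*\le1}(\mathbb EF(\mathbf w)-F(\mathbf w))$, which is nonnegative. The first term of (4) contributes at most $\mathcal R$ to $\mathbb EZ$. Since each $\eta_{li}$ is symmetric, the second contributes at most
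$$\frac1r\,\mathbb E\sup\sum_{l,i}\sigma_{li}\,\mathbf w\cdot\eta_{li}=\frac1r\,\mathbb E\sup\sum_{l,i}\mathbf w\cdot\eta_{li}\le2\mathcal R.$$
Thus $\mathbb EZ\le6\tau$, and $Z\le24\tau$ with probability at least $3/4$. In that event,
$$F(\mathbf w)\ge(1/4-24\tau)\|\mathbf w\|_*=8\tau\|\mathbf w\|_*\quad\text{for all }\mathbf w.$$
This includes the case $\|\mathbf w\|_*=0$, where $F(\mathbf w)=0$.

With probability at least $1/2$, the events of Steps 1 and 3 both hold. By (2) and (3), every $\mathbf w$ that is nonnegative on the cone then satisfies
$$\mathbf w\cdot(\mathbf z_s-\mathbf z_{s'})\ge F(\mathbf w)-2\tau\|\mathbf w\|_*\ge0.$$
Farkas' lemma completes the proof. □

PROOF OF THEOREM 1. Suppose that $j\ge1$ pairs have been seen. Let $\rho_0$ be the least integer power of two that is at least $\sqrt{8r/j}$, and let $\rho_i=2^i\rho_0$. For a fresh pair with distinct indices, let $i^*$ be the first $i$ for which it is not $(\rho_iP)$-linked. This exists because no pair is linked when $\rho_i\ge2$.

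Lemma 3 gives $\Pr[i^*=i]\le8J\rho_i$. If $i^*=i\ge1$, the past contains $4^{i-1}$ disjoint batches of $8r/\rho_{i-1}^2$ pairs. By Lemma 4, the fresh pair is then queried with probability at most $2^{-4^{i-1}}$. The overall query probability is therefore at most
$$8J\rho_0\Big(1+\sum_{i\ge1}2^{i-4^{i-1}}\Big)\le24J\rho_0=O\big(k\sqrt{\log k/j}\big).$$
Sum over $j<T_a$ and over the anchors, and use $\sum_a\sqrt{T_a}\le\sqrt{nT}$. □

### Theoretical Analysis on SIAS

**LEMMA 5.** *Sort $N\ge0$ independent draws from $\mu_a$ by their true scores. The oriented difference of a fresh pair lies outside the cone of their consecutive differences with probability at most $8K/(N+1)$.*

PROOF. Sort all the draws as $\mathbf z_1,\dots,\mathbf z_{N+2}$, ordering equal points at random. Given this list, the positions $i<j$ of the fresh pair are uniform. If $\mathbf z_j-\mathbf z_i$ is outside the cone, Farkas' lemma gives a $\mathbf w$ that is nondecreasing on $\mathbf z_{i+1},\dots,\mathbf z_{j-1}$ and has $\mathbf w\cdot\mathbf z_j<\mathbf w\cdot\mathbf z_i$. Call a pair of positions with this property *loose*.

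Let $\mathbf u_l=\mathbf z_l-\mathbf z_{l-1}$. Say that $j>p$ *sinks below* $p$ if some $\mathbf w$ is nondecreasing on $\mathbf z_p,\dots,\mathbf z_{j-1}$ and has $\mathbf w\cdot\mathbf z_j<\mathbf w\cdot\mathbf z_p$. In that case
$$|\mathbf w\cdot\mathbf u_j|>\sum_{p<l<j}|\mathbf w\cdot\mathbf u_l|.$$
So, for fixed $p$, the vectors $\mathbf u_j$ of the sinking indices form a dominating sequence, and there are fewer than $K$ of them. Reversing the list and negating $\mathbf w$ shows that fewer than $K$ indices *rise above* $p$ in the symmetric sense.

For a loose pair with $j-i\ge2$, put $p=\lfloor(i+j)/2\rfloor$. Then $j$ sinks below $p$ or $i$ rises above $p$. The value $p$ and one endpoint leave at most two choices for the other. Including adjacent pairs, there are thus at most $4K(N+2)$ loose pairs. Divide by $\binom{N+2}2$. □

PROOF OF THEOREM 2. Linear orderings of $N$ points correspond to cells of an arrangement of at most $\binom N2$ hyperplanes in $\mathbb R^d$, so there are at most $N^{2d}$ of them. Since $2^K\ge K^d$, we have $d\log_2N\le N$ for all $N\ge K$. Sorting $N=2^iK$ points therefore takes at most $4N$ queries. All sorts for anchor $a$ together take at most $8\sqrt{KT_a}$ queries, and none occurs unless $T_a\ge K$.

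Before the $j$-th triplet of the anchor, for $j>K$, a sample of at least $\sqrt{Kj}/2$ candidates has been sorted. By Lemma 5, that triplet is queried with probability at most $16\sqrt{K/j}$. The same bound is trivial for $j\le K$. These queries number at most $\min\{T_a,32\sqrt{KT_a}\}$ in expectation. □

PROOF OF COROLLARY 1. Recover the labels of $N=\lceil D/\epsilon\rceil$ triplets, and let $\mathbf X_t=\mathbf x_t(\mathbf x_t^1-\mathbf x_t^2)^\top$. Output the matrix of least Frobenius norm satisfying $y_t\langle\mathbf M,\mathbf X_t\rangle\ge1$ whenever $y_t\ne0$.

The $\mathbf X_t$ span a space of dimension at most $D$. By the optimality conditions and Carathéodory's theorem, the solution is a nonnegative combination of at most $D$ active constraints, and deleting any other constraint leaves it unchanged. The leave-one-out argument [21], applied to $N+1$ triplets, bounds the expected error by $D/(N+1)$.

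Now apply Theorem 2 or Theorem 1. With an unrestricted stream, a selective learner can simulate each query of SIAS by waiting for that triplet, which has positive probability. □

PROOF OF THEOREM 3. Fix an anchor $a$. Put $\epsilon_a=\epsilon/\nu_a$ and $N=\lfloor\epsilon_a^{-1/2}\rfloor$. For each triplet of $\mathrm{DIS}(\epsilon)$ with this anchor, fix a matrix of error at most $\epsilon$ that mislabels it.

That matrix orders $N$ further independent candidates correctly with probability at least $1-\binom N2\epsilon_a\ge1/2$. When it does, the triplet's oriented difference is outside their cone. Lemma 5 therefore gives
$$\Pr[\mathrm{DIS}(\epsilon)\mid a]\le\frac{16K}{N+1}\le16K\sqrt{\epsilon_a}.$$
Finally, $\sum_a\nu_a\sqrt{\epsilon_a}\le\sqrt{n\epsilon}$. □

### Theoretical Analysis on the Lower Bounds

Let $b_0=\lfloor\frac18\log_2B\rfloor$, so that $b_0\ge1$ and $16^{b_0}\le\sqrt B$. In both constructions the anchors are uniform, they share one candidate distribution, and unspecified coordinates are zero.

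PROOF OF THEOREM 4(a). Put $U=1/(17\epsilon)$, $G=\lfloor(d-1)/3\rfloor$ and $f=\min(n,G)$. Choose
$$b=\min(b_0,\lfloor U\rfloor),\qquad m=\min(\lfloor n/f\rfloor,\lfloor U/b\rfloor),\qquad W=\big\lfloor\sqrt{U/(mb)}\big\rfloor,$$
and let $R=mWb$. Then $mW^2b\le U$, $R\ge\frac12\sqrt{Umb}\ge4$, and $mb=\Omega(\min\{U,n\log B/f\})$. Since $Gf=\Theta(D)$,
$$GfR=\Omega\big(\min\{D/\epsilon,\sqrt{knD/\epsilon}\}\big).\tag{5}$$

*The points.* We use one leading coordinate and $G$ triples of coordinates.

- Anchor $(h,i)\in[f]\times[m]$ has leading coordinate $1$ and has $(1,i,i^2)$ in triple $h$.
- Item $(j,g,l)\in[W]\times[G]\times[b]$ has leading coordinate $j$ and has $8^l(1,s,s^2)$ in triple $g$, where $s=(j-1)b+l$. We call $j$ its window.
- The base point of window $j$ has leading coordinate $j$ and no other nonzero entry.

All coordinates are at most $\max\{U^2,16^bU\}\le B$. A candidate is a uniform item or a uniform base point, each with probability $1/2$.

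*The target.* For each $(h,g)$, call the $R$ pairs $(i,s)\in[m]\times[Wb]$ its *cells*. Each cell is an anchor–item pair. Independently for each $(h,g)$, mark a uniformly random cell $(i_0,s_0)$, and put
$$\phi_{hg}(i,s)=2(i-i_0)^2+2(s-s_0)^2-1.$$
Anchor $(h,i)$ gives item $(j,g,l)$ the score $Hj+\Lambda^g8^l\phi_{hg}(i,s)$, and it gives the base point of window $j$ the score $Hj$. These scores are bilinear in the features.

The polynomial $\phi_{hg}$ equals $-1$ at the mark and is at least $1$ at the other cells. For fixed $i$, it falls by a factor of at most $7$ between consecutive unmarked values of $s$. It also takes equal values on the two sides of the mark. So within a window, $8^l\phi_{hg}$ increases with $l$ over the unmarked items.

Take $\Lambda$ large, and then $H$ large. Each anchor now ranks the windows in order. Within a window, the marked items are lowest, in decreasing order of $g$. They are followed by the base point, and then by the unmarked items in lexicographic order of $(g,l)$. The target is thus admissible, and any query can be answered by probing at most two cells to see whether they are marked.

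*The count.* Suppose that $Q\le GfR/16$ for every target. Give the learner the results of the probes. The unlabeled stream is independent of the marks. Call the mark of $(h,g)$ *hidden* if it is never probed and at most $R/2$ of the cells of $(h,g)$ are probed.

A mark is among the first $R/2$ probed cells of its group with probability at most $1/2$. The expected number of groups with more than $R/2$ probes is at most $4Q/R\le Gf/4$. So the expected number of hidden marks is at least $Gf/4$.

Given everything the learner has seen, a hidden mark is uniform on at least two cells. Consider the triplets (anchor, item, base point of its window) for the cells of $(h,g)$. Their labels identify the mark, so the output mislabels one of them with probability at least $1/2$. The same holds with the two candidates exchanged. Each such triplet has probability $1/(4GfmW^2b)$. The expected error is therefore at least $1/(16mW^2b)>\epsilon$, a contradiction. Now use (5). □

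PROOF OF THEOREM 4(b). Put $m=\min(n,\lfloor1/\epsilon\rfloor)$ and $u=\lceil\sqrt{108/(m\epsilon)}\rceil$, so that $11\le u\le12/\sqrt{m\epsilon}$. Choose
$$b=\min(b_0,\lfloor u/2\rfloor),\qquad G=\min(\lfloor d/3\rfloor,\lfloor u/(2b)\rfloor).$$
Then $Gb\le u/2$ and $Gb=\Omega(\min\{u,k\})$. Let $\lambda_1=1$ and $\lambda_{s+1}=\lceil e^{1/u}\lambda_s\rceil$, so that $\lambda_s\le se^{s/u}$.

Anchor $i\in[m]$ is $(1,i,i^2)$. Item $(g,s)\in[G]\times[bu]$ has $\lambda_s(1,s,s^2)$ in triple $g$ and has mass $u^{-2}$. The remaining mass, which is at least $1/2$, is at the origin. All coordinates are at most $\max\{m^2,u^316^b\}\le B$. For every anchor, the target gives item $(g,s)$ the score $\Lambda^g\lambda_s$.

Fix $(i_0,g_0,s_0)$, and form an alternative bilinear score by multiplying the scores in group $g_0$ by
$$(s-s_0)^2-\tfrac12+H(i-i_0)^2.$$
Take $H$ large, and then $\Lambda$ large. Every anchor other than $i_0$ keeps its ranking. For anchor $i_0$, item $(g_0,s_0)$ falls below the origin, and every error not involving this item is between two items of group $g_0$.

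Suppose that two such items $s<s'$ are inverted or tied. Put $\Delta=s'-s$ and $\beta=|s'-s_0|\ge1$. Then
$$e^{\Delta/u}\le\frac{\lambda_{s'}}{\lambda_s}\le\frac{(\beta+\Delta)^2-1/2}{\beta^2-1/2}\le2(1+\Delta/\beta)^2-1\le(1+\Delta/\beta)^4.$$
Hence $\beta\le\Delta/(e^{\Delta/(4u)}-1)$. The number of such pairs is at most
$$\sum_{\Delta\ge1}\frac{2\Delta}{e^{\Delta/(4u)}-1}\le\int_0^\infty\frac{2x\,dx}{e^{x/(4u)}-1}=\frac{16\pi^2u^2}{3}\le53u^2.$$
The alternative therefore has error at most $(2u^{-2}+106u^{-2})/m\le\epsilon$. A small generic perturbation makes it admissible and preserves all strict inequalities.

It follows that every triplet comparing an item with the origin belongs to $\mathrm{DIS}(\epsilon)$. These triplets have total probability at least $Gb/u=\Omega(\min\{1,k\sqrt{n\epsilon}\})$. □

PROOF OF THEOREM 5. (a) Put $N=\max(T,2^{11}D)$ and $\epsilon=D/N$, so that $1/(2T)\le\epsilon\le2^{-11}$. Run the lossless learner on $\lceil N/T\rceil\le2N/T$ independent streams, and proceed as in Corollary 1. This gives expected error at most $\epsilon$. By Theorem 4(a),
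$$Q=\Omega\Big(\frac TN\min\{N,\sqrt{knN}\}\Big).$$
If $N=T$, this is the claim. Otherwise $kn\ge D=2^{-11}N$, and so $Q=\Omega(T)$.

(b) Use the instance of Theorem 4(b) with $\epsilon=1/(2T)$. If the current triplet lies in $\mathrm{DIS}(\epsilon)$, fix an admissible matrix of error at most $\epsilon$ that mislabels it. With probability at least $1/2$, this matrix agrees with the target on all earlier triplets. A selective learner then cannot distinguish the two matrices without querying the current triplet, so a lossless one must query it. Hence
$$Q\ge\frac T2\Pr[\mathrm{DIS}(\epsilon)]=\Omega\big(\min\{T,k\sqrt{nT}\}\big).\qquad\square$$
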